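# Which alternatives does a data-driven deconvolution test detect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven score test of a simple hypothesis about a signal observed with additive noise of known density. The test is consistent against an alternative if one of its scores has nonzero mean. We ask whether this covers every alternative when the model is identifiable and the test is built from a complete system, and we give three sharp answers. A null distribution guarantees consistency under every noise if and only if its support is the whole line. A Denjoy–Carleman class of noise densities guarantees it if and only if the class is quasi-analytic. Total positivity of order $k$ guarantees it if and only if $k=\infty$. Thus Gaussian, Laplace and Student errors hide nothing, while log-concave errors can hide an alternative. The test statistic can even have exactly its null distribution, at every sample size, under an alternative whose support is disjoint from that of the null.

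## 1. Introduction

The least one asks of a nonparametric goodness-of-fit test is that, given enough data, it rejects every false hypothesis. For direct observations, the data-driven version [Ledwina, 1994] of the smooth test of Neyman [1937] has this property [Kallenberg and Ledwina, 1995]. The reason is that a distribution on $[0,1]$ giving mean zero to all nonconstant Legendre polynomials is uniform.

When the signal is observed through additive noise, there are two ways to proceed. One can compare the hypothesis with an estimate, using an $L^2$ distance [Holzmann et al., 2007; Butucea et al., 2009] or an expansion of the density of the observations [Pommeret, 2009]. Or one can keep Neyman's construction: embed the null density of the signal in auxiliary families and use the scores that they induce for the observations. The second way was introduced by Langovoy [2007a], and it is the motivating example for the NT-tests of Langovoy [2007b].

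Both of these papers prove consistency against each alternative under which some score has nonzero mean. The first points out that this is enough if the scores form a complete system. But the scores are conditional expectations, and they are often far from complete. To our knowledge, it has not been asked whether identifiability is enough instead.

The question is related to nonparametric maximum likelihood for mixtures. All scores have mean zero exactly when the null distribution solves the population self-consistency equation, that is, when it is a fixed point of the EM iteration [Laird, 1978; Chafaï and Loubes, 2006]. Spurious fixed points with finite support are familiar. We need to know whether there are absolutely continuous ones.

Our positive results use several known ideas. The function $u$ below is the gradient function of Lindsay [1983], up to a constant. Analytic continuation of this function for the Gaussian kernel is due to Rose [1994] in rate-distortion theory, and Lindsay and Roeder [1993] applied total positivity to it. The removal of exponential factors one at a time comes from Hirschman and Widder [1955].

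### 1.1. Main contributions

We show that identifiability is not enough, and find the exact additional requirement in terms of the support of the null, the smoothness of the noise, and the shape of the noise (Theorem 4).

On the positive side, the test detects every alternative under Gaussian, Laplace, logistic, Gumbel or Student noise, whatever the null density. The alternative need not have a density or moments, and it may put mass where no auxiliary family does.

On the negative side, we construct an undetectable alternative for every null whose support is not the whole line. For nulls on a half-line the noise can be infinitely smooth, and the power then equals the size for every sample size and every penalty. We also give an explicit noise under which the test misses a plain location shift.

### 1.2. Paper outline

Section 2 defines the test and gives two examples. Section 3 contains the positive results and Section 4 the negative ones. Section 5 combines them into the consistency theorem. Proofs are in the Appendix.

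## 2. NT-tests for deconvolution

### 2.1. Basic definitions

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The signal $X$ has an arbitrary distribution $F$, and $\varepsilon$ is independent of $X$ with known density $h$. The null hypothesis is $F=F_0$, where $F_0$ has a density $f_0$. Write $g_F=h*F$ and $g_0=h*F_0$, and let $E_F$ and $E_0$ be the corresponding expectations.

**Definition 1 (Admissible noise).** A density $h$ is *admissible* if it is bounded and everywhere positive, and the map $F\mapsto h*F$ is injective.

Injectivity holds when the zeros of the characteristic function $\hat h$ are isolated, in particular when $h$ has exponential tails. All noises constructed below have such tails. Translating $h$ does not affect the test, so they can also be centred.

Let $\phi_1,\phi_2,\dots$ be bounded functions, centred and linearly independent under $F_0$. We assume that they are *complete*: if $\psi\in L^1(F_0)$ and $\int\psi\phi_j\,dF_0=0$ for all $j$, then $\psi$ is $F_0$-a.s. constant. The standard choice is the Legendre polynomials composed with the distribution function of $F_0$. The auxiliary families $f_\theta\propto f_0\exp(\sum_{j\le k}\theta_j\phi_j)$ give the scores
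$$
l_j(y)=\frac{h*(\phi_jf_0)(y)}{g_0(y)} .
$$
These are bounded and centred under the null. By admissibility they are linearly independent. With $l=(l_1,\dots,l_k)$ and $L_k=\{E_0\,l(Y)^Tl(Y)\}^{-1}$, the NT-statistic is
$$
T_k=\Big\{\frac1{\sqrt n}\sum_{i=1}^n l(Y_i)\Big\}L_k\Big\{\frac1{\sqrt n}\sum_{i=1}^n l(Y_i)\Big\}^T .
$$

Let $\pi(k,n)$ be a penalty, strictly increasing in $k$, and let $S$ be the smallest maximizer of $T_k-\pi(k,n)$ over $k\le d(n)$. The test rejects for large $T_S$. Put $\Delta(k,n)=\pi(k,n)-\pi(1,n)$. For asymptotic statements we assume

$$
\langle\mathbf P\rangle\qquad d(n)\to\infty,\qquad \Delta(k,n)=o(n)\ \text{for each }k,\qquad E_0\max_{2\le k\le d(n)}\sqrt{T_k/\Delta(k,n)}\to0 .
$$

Schwarz's penalty $k\log n$ satisfies $\langle P\rangle$ for all $F_0$ and $h$ when $d(n)\to\infty$ and $\log d(n)=o(\log n)$. Indeed, $T_k$ is nondecreasing in $k$ and $E_0T_k=k$, so dyadic blocks give $E_0\max_{2\le k\le d}T_k/(k-1)\le2\lceil\log_2d\rceil$.

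### 2.2. The consistency condition

The detectability rule of Langovoy [2007b] is

$$
\langle\mathbf C\rangle\qquad E_F\,l_K(Y)\ne0\quad\text{for some }K .
$$

**Definition 2 (Hidden alternatives).** A distribution $F\ne F_0$ is *hidden* if $\langle C\rangle$ fails and $g_F/g_0$ is bounded.

**Proposition 1.** *Assume $\langle P\rangle$. If $\langle C\rangle$ holds, then $T_S\to\infty$ in probability. If $F$ is hidden or $F=F_0$, then $T_S\to_d\kappa\chi_1^2$, where $\kappa=E_Fl_1^2/E_0l_1^2$.*

The first assertion is Langovoy's. To decide when $\langle C\rangle$ holds, put
$$
r=\frac{g_F}{g_0},\qquad u(x)=\int h(y-x)\,r(y)\,dy\in(0,\infty].
$$
The measure $u\,dF_0$ is the posterior law of $X$ under the prior $F_0$, averaged over the true law of $Y$.

**Lemma 1.** *The function $u$ is lower semicontinuous. Condition $\langle C\rangle$ fails if and only if $u=1$ $F_0$-almost surely. Moreover,*
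$$
\int u\,dF=1+\int(r-1)^2g_0\,dy. \tag{1}
$$

### 2.3. Examples

**Example 1. Uniform null and Laplace noise.** Let $F_0$ be uniform on $[0,1]$ and $h(y)=e^{-|y|}/2$. Every score is constant on $(-\infty,0]$ and on $[1,\infty)$. The closed span of the scores therefore has infinite codimension in $L^2(g_0)$, and consistency cannot be deduced from completeness. $\Box$

**Example 2. A hidden shift.** Let $F_0$ be any null supported in $[0,1]$, and let $F$ be its translate by $4$. Fix $b\ge2$ and put $\vartheta=2b/(b^2+1)$. Let $h=c\,h_j$ on the cell $[j,j+1)$, where $c$ is a normalizing constant and, for $i\ge0$,
$$
(h_{-4i},\dots,h_{-4i+3})=b^{-i}(1,\ b^2+1,\ 2b^2,\ b^2),\qquad
(h_{4i+4},\dots,h_{4i+7})=b\vartheta^i(1,\ 1,\ b\vartheta,\ b\vartheta).
$$
This noise is admissible, and $g_F(y)/g_0(y)=g_0(y-4)/g_0(y)$ is bounded.

Put $q_j=h_j/h_{j-1}$ and $N=\{j:q_j\ne1\}$. The set $N$ consists of all $j\le4$ and all even $j$. Hence $N-4=N\setminus\{1,3\}$. Also $q_{j-4}=q_j$ for $j\in N$.

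Let $l$ be the score of one of the functions $\phi$, and let $\Phi(s)=\int_0^s\phi\,dF_0$. For $0\le s<1$,
$$
l(j+s)=\frac{(q_j-1)\Phi(s)}{1+(q_j-1)F_0([0,s])},\qquad (l\,g_0)(j+s)=c\,(h_j-h_{j-1})\Phi(s).
$$
So $l(y)=l(y-4)$ on the cells in $N$, and $l=0$ on the others. It follows that
$$
E_F\,l^p=E_0\,l^p-\int_{[1,2]\cup[3,4]}l^p\,g_0\,dy,\qquad p=1,2 .
$$
For $p=1$ the integral vanishes, because $h_1-h_0=b^2$ and $h_3-h_2=-b^2$. Thus $F$ is hidden. For $p=2$ we get $\kappa<1$, so the limiting power is *below the level*.

Yet $Y\in[1,5]$ under $F_0$ and $Y\in[5,9]$ under $F$, each with probability $1-O(1/b)$. For large $b$, a single observation nearly separates the two hypotheses. $\Box$

## 3. Data-driven NT-tests: detectable alternatives

In this section $F_0$ is any distribution with a density, and $h$ is admissible.

### 3.1. Alternatives inside the null support

**Proposition 2.** *If $F\ne F_0$ and $\operatorname{supp}F\subseteq\operatorname{supp}F_0$, then $\langle C\rangle$ holds.*

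Here $F$ may be singular with respect to $F_0$.

### 3.2. Quasi-analytic noise

**Definition 3 (Smoothness classes).** Let $M=(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$. The class $\mathcal H(M)$ consists of the admissible $h\in C^\infty$ such that, for some $C$,
$$
|h^{(j)}(y)|\le C^{j+1}M_j\,h(y)\quad\text{for all }j\text{ and }y.
$$
We call $M$ *quasi-analytic* if $\sum_jM_{j-1}/M_j=\infty$.

**Proposition 3.** *If $M$ is quasi-analytic and $h\in\mathcal H(M)$, then every $F\ne F_0$ satisfies $\langle C\rangle$.*

By Cauchy's estimates, the class with $M_j=j!$ contains the Student densities, including Cauchy's, and the logistic density.

### 3.3. Totally positive noise

**Definition 4 (Pólya frequency densities).** A density $h$ is $PF_k$ if $\det\big(h(x_a-y_b)\big)_{a,b=1}^j\ge0$ for all $j\le k$, $x_1<\dots<x_j$ and $y_1<\dots<y_j$. It is $PF_\infty$ if this holds for all $k$.

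The class $PF_2$ is that of log-concave densities. The Gaussian, Laplace, logistic and Gumbel densities, and their convolutions, are $PF_\infty$.

**Proposition 4.** *If $h$ is $PF_\infty$, then every $F\ne F_0$ satisfies $\langle C\rangle$.*

**Example 1 (continued).** Under Laplace noise the test is consistent against every alternative, although its scores are incomplete. $\Box$

## 4. Data-driven NT-tests: hidden alternatives

The noises and alternatives constructed in this section do not depend on the system $(\phi_j)$.

### 4.1. Nulls on a half-line

**Theorem 1.** *Let $\operatorname{supp}F_0\subseteq[0,\infty)$ and $a>0$, and suppose that $M$ is not quasi-analytic. There are $h\in\mathcal H(M)$ and a hidden $F$, with an atom at $-a$, such that the sequence $(l_j(Y))_{j\ge1}$ has the same law under $F$ and $F_0$. Hence $T_S$ has the same law under both, for all $n$, $\pi$ and $d(n)$.*

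*If $F_0$ has compact support, one can take*
$$
F=\frac{\delta_{-a}+\rho\,\delta_a*F_0*F_0}{1+\rho}\quad\text{for some }\rho\in(0,1).
$$

For the uniform null and $a=10$, the signal equals $-10$ or lies in $[10,12]$. The test cannot tell it from a uniform variable on $[0,1]$.

*Remark 1.* The proof shows that the likelihood ratios $g_{F'}(Y)/g_0(Y)$, over all $F'$ on $[0,\infty)$, also have the same joint law under $F$ and $F_0$. Replacing score statistics by likelihood ratios or Bayes factors for the auxiliary families therefore does not help.

### 4.2. Nulls with a gap

**Theorem 2.** *Suppose that $\mathbb R\setminus\operatorname{supp}F_0$ has a bounded component. Then some even admissible $h$, with $\hat h>0$ and $\hat h(\xi)\asymp(1+\xi^2)^{-1}$, has a hidden alternative.*

The gap may be arbitrarily short, and no regularity of $f_0$ is assumed.

### 4.3. Log-concave noise

**Theorem 3.** *Let $\operatorname{supp}F_0\subseteq[0,\infty)$, and let $f_0$ be positive and continuous on some interval $(0,x_0)$. For every finite $k\ge2$, some admissible $PF_k$ density with nonvanishing characteristic function has a hidden alternative.*

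This covers uniform, beta, gamma and lognormal nulls.

## 5. Consistency theorem

Call the test *omnibus* if $T_S\to\infty$ in probability under every $F\ne F_0$.

**Theorem 4 (Consistency against all alternatives).** *Let the penalty satisfy $\langle P\rangle$.*

1. *Let $F_0$ be any distribution with a density. The test is omnibus for every admissible $h$ if and only if $\operatorname{supp}F_0=\mathbb R$.*
2. *Let $F_0$ be supported in a half-line. The test is omnibus for every $h\in\mathcal H(M)$ if and only if $\sum_jM_{j-1}/M_j=\infty$.*
3. *Let $F_0$ be as in Theorem 3, and let $2\le k\le\infty$. The test is omnibus for every admissible $PF_k$ density if and only if $k=\infty$.*

*In parts 2 and 3, sufficiency holds for every $F_0$ with a density.*

In the Gevrey scale $M_j=(j!)^s$, the condition in part 2 reads $s\le1$. Smoothness of the noise, which slows down estimation, is thus a protection for consistency.

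*Remark 2.* Theorem 4 characterizes classes of noises and does not classify single pairs $(F_0,h)$. For instance, we do not know whether symmetric stable noise of index less than one hides an alternative to the uniform null.

## References

Butucea, C., Matias, C. and Pouet, C. (2009). Adaptive goodness-of-fit testing from indirect observations. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 352–372.

Chafaï, D. and Loubes, J.-M. (2006). On nonparametric maximum likelihood for a class of stochastic inverse problems. *Statist. Probab. Lett.* 76, 1225–1237.

Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform.* Princeton University Press.

Holzmann, H., Bissantz, N. and Munk, A. (2007). Density testing in a contaminated sample. *J. Multivariate Anal.* 98, 57–75.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kallenberg, W. C. M. and Ledwina, T. (1995). Consistency and Monte Carlo simulation of a data driven version of smooth goodness-of-fit tests. *Ann. Statist.* 23, 1594–1608.

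Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Laird, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. *J. Amer. Statist. Assoc.* 73, 805–811.

Langovoy, M. (2007a). Data-driven efficient score tests for deconvolution problems. arXiv:0707.0861.

Langovoy, M. (2007b). Data-driven goodness-of-fit tests. arXiv:0708.0169.

Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* 89, 1000–1005.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* 21, 139–147.

Neyman, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* 20, 149–199.

Pommeret, D. (2009). Testing distribution in deconvolution problems. arXiv:0901.4186.

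Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* 40, 1939–1952.

Schoenberg, I. J. (1951). On Pólya frequency functions. I. *J. Analyse Math.* 1, 331–374.

## Appendix

We write $\delta=\delta_0$, let $D$ denote the distributional derivative, and identify densities with measures. We use three classical results.

* **Denjoy–Carleman theorem** [Hörmander, 1990, §1.3]. Consider smooth functions $f$ on an open interval with $|f^{(j)}|\le C^{j+1}M_j$ on each compact subinterval. If $M$ is quasi-analytic, such a function is zero whenever it vanishes to infinite order at a point, and hence whenever it vanishes on a set of positive measure. Otherwise the class contains probability densities supported in any given interval.
* **Schoenberg's theorem** [Schoenberg, 1951]. A $PF_\infty$ density is the density of $c+sZ+\sum_ia_i(V_i-1)$. Here $s\ge0$, the $a_i\ne0$ form a finite or infinite sequence with $\sum a_i^2<\infty$, $Z$ is standard normal, the $V_i$ are standard exponential, and all variables are independent.
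* **Wronskian criterion** [Karlin, 1968, Chapter 2]. Put $W_j(f)=(-1)^{j(j-1)/2}\det(f^{(a+b)})_{a,b=0}^{j-1}$. If $f\in C^{2k-2}$ and $W_j(f)>0$ on $\mathbb R$ for all $j\le k$, then $f$ is $PF_k$.

**Proof (Proposition 1).** Under $\langle C\rangle$, $T_K/n$ has a positive limit, and $T_S\ge T_K-\Delta(K,n)$ once $d(n)\ge K$. This proves the first assertion.

Now let $\langle C\rangle$ fail and $r\le m$, with $m>1$. For fixed $n$, define a norm on $\mathbb R^{d(n)}$ by
$$
\|z\|^2=\max_{2\le k\le d(n)}\frac{(z_1,\dots,z_k)L_k(z_1,\dots,z_k)^T}{n\Delta(k,n)},
$$
and put $a_j=E_F\|\sum_{i\le j}l(Y_i)\|$. This sequence is subadditive, and it is nondecreasing by Jensen's inequality. Hence $a_j\ge ja_n/(2n)$ for $j\le n$.

Write $g_0=m^{-1}g_F+(1-m^{-1})g_1$. Then $g_1$ is a density under which $l$ is centred. Draw a null sample from this mixture and condition on the component labels. Jensen's inequality removes the observations drawn from $g_1$, so
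$$
E_0\Big\|\sum_{i\le n}l(Y_i)\Big\|\ge E\,a_N\ge\frac{a_n}{2m},\qquad N\sim\mathrm{Bin}(n,1/m).
$$
By $\langle P\rangle$, $a_n\to0$, and therefore $P_F(S=1)\to1$. The central limit theorem for $l_1$ finishes the proof. $\Box$

**Proof (Lemma 1).** Replacing $r$ by $\min(r,m)$ gives continuous functions that increase to $u$ as $m\to\infty$. By Fubini's theorem,
$$
\int u\,dF_0=1,\qquad E_Fl_j=\int\phi_ju\,dF_0,\qquad\int u\,dF=\int r^2g_0\,dy.
$$
The first two identities and completeness give the equivalence. The third is (1). $\Box$

In the next three proofs we suppose that $\langle C\rangle$ fails and deduce $F=F_0$. The set $A=\{f_0>0,\ u=1\}$ has $F_0(A)=1$, and so has positive Lebesgue measure.

**Proof (Proposition 2).** The closure of $A$ contains $\operatorname{supp}F_0$, so $u\le1$ there by lower semicontinuity. By (1), $r=1$ a.e., and $F=F_0$. $\Box$

**Proof (Proposition 3).** Since $|h'|\le C'h$, we have $h(y-x)\le e^{C'|x-x'|}h(y-x')$. Thus $u$ is finite everywhere, and differentiation under the integral gives $|u^{(j)}|\le C^{j+1}M_ju$. The Denjoy–Carleman theorem gives $u\equiv1$, and (1) applies. $\Box$

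**Proof (Proposition 4).** Represent $\varepsilon$ by Schoenberg's theorem. The function $r$ is continuous, and $u(x)=E\,r(x+\varepsilon)$.

*Case 1: $s>0$.* Then $u=\varphi*w$, where $\varphi$ is the $N(0,s^2)$ density and $w\ge0$. Hence
$$
e^{x^2/2s^2}u(x)=\int e^{xy/s^2}w(y)\varphi(y)\,dy.
$$
This Laplace transform is analytic inside the convex hull of $A$. On $A$ it agrees with the transform obtained from $w\equiv1$. By uniqueness $w=1$ a.e., so $u\equiv1$ and (1) applies.

From now on $s=0$. If $w\ge0$, $a\ne0$ and $W(x)=\int_0^\infty e^{-t}w(x+at)\,dt$, then $\{W<\infty\}$ is an interval. Inside it $W$ is locally absolutely continuous, and
$$
W-aW'=w\quad\text{a.e.} \tag{2}
$$
If $a>0$, then $e^{-x/a}W(x)$ is nonincreasing.

For a finite set $I$ of indices, put $\varepsilon_I=\varepsilon-\sum_{i\in I}a_iV_i$ and $u_I(x)=E\,r(x+\varepsilon_I)$. For $i\notin I$, (2) applies to $W=u_I$, $w=u_{I\cup\{i\}}$ and $a=a_i$. A derivative vanishes a.e. on a level set, so induction gives
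$$
u_I=1\ \text{ a.e. on }A,\quad\text{for every finite }I. \tag{3}
$$

*Case 2: $\sum|a_i|<\infty$.* Translate the noise so that $\varepsilon=\sum a_iV_i$. Since $h>0$, both signs occur among the $a_i$. Thus $h$ has an asymmetric Laplace density as a convolution factor, so $\log h$ is Lipschitz and $r(x+t)\le e^{C|t|}r(x)$. For large $j$ we have $E\exp(C\sum_{i>j}|a_i|V_i)<\infty$. By dominated convergence, $u_I\to r$ as $I$ exhausts the indices. Hence (3) gives $g_F=g_0$ a.e. on $A$.

Let $g_{F,I}$ be the density of $X+\varepsilon_I$. Applying (2) with $a=-a_i$ shows inductively that $g_{F,I}=g_{F_0,I}$ a.e. on $A$, as long as $I$ omits some index. Let $f$ be the density of the absolutely continuous part of $F$.

If there are finitely many indices and $I$ omits only $i$, then $g_{F,I}+a_ig_{F,I}'=f$ a.e., by Lebesgue's differentiation theorem. If there are infinitely many, then $g_{F,I}\to f$ in measure. Indeed, the absolutely continuous part converges in $L^1$, and the mass of the singular part concentrates on open sets of arbitrarily small measure. In both cases $f=f_0$ a.e. on $A$. So $F\ge F_0$ as measures, and $F=F_0$.

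*Case 3: $\sum|a_i|=\infty$.* After a reflection, the positive $a_i$ have infinite sum. List them as $b_0\ge b_1\ge\cdots$. By (3), choose $x_0$ such that $u_I(x_0)=1$ for all $I$ and $A\cap(x_0,\infty)$ has positive measure. If $I$ omits the index of $b_0$, then
$$
0\le u_I(x)\le e^{(x-x_0)/b_0}\quad\text{for }x\ge x_0.
$$
By (2), $a_iu_I'=u_I-u_{I\cup\{i\}}$. So $u$ is smooth on $(x_0,\infty)$, and $b_1\cdots b_j\,u^{(j)}$ is a signed sum of $2^j$ such functions $u_I$. Therefore
$$
|u^{(j)}(x)|\le2^j(b_1\cdots b_j)^{-1}e^{(x-x_0)/b_0}.
$$
The sequence $M_j=(b_1\cdots b_j)^{-1}$ is log-convex and quasi-analytic. Hence $u=1$ on $(x_0,\infty)$, and by (2) every $u_I$ equals $1$ there.

Choose increasing finite sets $I_j$ that exhaust the indices and have $s_j=\sum_{i\in I_j}a_i\to+\infty$. Then $\varepsilon_{I_j}=c-s_j+\zeta_j$, where $\zeta_j\to0$ in probability. For each $y$ and large $j$,
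$$
E\,r(y+\zeta_j)=u_{I_j}(y-c+s_j)=1.
$$
Fatou's lemma gives $r(y)\le1$. Thus $g_F=g_0$, and $F=F_0$. $\Box$

The constructions use two simple lemmas.

**Lemma 2.** *Let $\mu\ne0$ be a finite signed measure with $\mu\ge-CF_0$. Suppose that $h*\mu$ is a constant multiple of $g_0v$, where $v$ is bounded and $\int h(y-x)v(y)\,dy=0$ for $x\in\operatorname{supp}F_0$. Then $F=F_0+\mu/C$ is hidden.*

**Proof.** Integrating the last condition against $F_0$ gives $\int g_0v=0$, so $\mu(\mathbb R)=0$ and $F$ is a probability measure. The function $r-1$ is a multiple of $v$. Hence $r$ is bounded and $u=1$ on $\operatorname{supp}F_0$. $\Box$

**Lemma 3.** *If $p>0$, $|(\log p)'|\le\lambda\le\eta$ and $\beta$ is a finite signed measure, then*
$$
\Big|\frac{p*\beta}{p}-\beta(\mathbb R)\Big|\le\frac\lambda\eta\int e^{\eta|x|}\,d|\beta|(x).
$$

**Proof.** We have $|p(y-x)/p(y)-1|\le e^{\lambda|x|}-1\le(\lambda/\eta)e^{\eta|x|}$. $\Box$

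Thus a signed measure of positive total mass becomes positive after convolution with a wide enough density. In the next two proofs $p_\lambda(y)=\frac\lambda2e^{-\lambda|y|}$.

**Proof (Theorem 1).** Write $\tilde\nu(s)=\int e^{-sx}\,d\nu(x)$. Choose a compactly supported probability measure $F_1\le C_1F_0$. If $F_0$ has compact support, take $F_1=F_0$ and $C_1=1$. For small $\lambda>0$, put $\sigma=\delta_a*F_1$, $\rho=1/\tilde\sigma(-\lambda)<1$, and
$$
\mu=\delta_{-a}*(\delta-\sigma)*(\delta-\rho\sigma)=\delta_{-a}-(1+\rho)F_1+\rho\,\delta_a*F_1*F_1.
$$
Then $F=F_0+\mu/(C_1(1+\rho))$ is a probability measure of the stated form.

Let $\omega$ be a smooth density supported in $[0,a/2]$, with $|\omega^{(j)}|\le C^{j+1}M_j$. Define
$$
B(s)=\tilde\omega(s)\cdot\frac{s}{1-\tilde\sigma(s)}\cdot\frac{s+\lambda}{1-\rho\tilde\sigma(s)}.
$$
The measure $\sigma$ is absolutely continuous, with mean $m>0$. So the only zero of $1-\tilde\sigma$ in $\operatorname{Re}s\ge0$ is a simple zero at $0$, and $\tilde\sigma(s)\to0$ as $|s|\to\infty$ in $\operatorname{Re}s\ge-1$. Choose $\eta\in(0,1)$ such that there is no other zero in $\operatorname{Re}s\ge-\eta$.

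For small $\lambda$, the function $1-\rho\tilde\sigma$ is uniformly bounded away from zero in this half-plane outside the disc $|s|<\eta/2$. By Rouché's theorem, its only zero in the disc is a simple zero at $-\lambda$. Hence $B$ is holomorphic in the half-plane and $|B(s)|\le C(1+|s|)^{-2}$ there, uniformly in $\lambda$.

By Laplace inversion, $B=\tilde\beta$ for a real function $\beta$ supported in $[0,\infty)$, with $|\beta(x)|\le Ce^{-\eta x}$. Also
$$
\int\beta=\frac{\lambda}{m(1-\rho)}\to m^{-2}\quad\text{as }\lambda\to0.
$$
By Lemma 3 we can fix $\lambda$ so that $p_\lambda*\beta$ lies between two positive multiples of $p_\lambda$. Let
$$
h=p_\lambda*\beta*\omega\Big/\int\beta.
$$
Then $h\asymp p_\lambda$. Putting all derivatives on $\omega$ shows that $h\in\mathcal H(M)$. Since $\mu$ has compact support and $g_0\ge cp_\lambda$, the ratio $g_F/g_0$ is bounded.

Because $\tilde p_\lambda(s)=\lambda^2/(\lambda^2-s^2)$, the transform of $h*\mu$ is a multiple of
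$$
s\,\tilde\omega(s)^2e^{as}\cdot\frac1{\lambda-s}.
$$
The first factor is the transform of a function supported in $[-a,0]$. The second is that of $e^{\lambda y}\mathbf 1_{y<0}$. Hence $g_F=g_0$ on $[0,\infty)$, and $\max(Y,0)$ has the same law under $F$ and $F_0$.

Finally, $\beta*\omega$ is supported in $[0,\infty)$, so $h(y)=ce^{\lambda y}$ for $y\le0$. Thus $h(y-x)=ce^{\lambda y}e^{-\lambda x}$ when $y\le0\le x$. Every $l_j$, and every ratio in Remark 1, is therefore constant on $(-\infty,0]$. All of them are functions of $\max(Y,0)$. $\Box$

**Proof (Theorem 2).** We first solve the problem as if $g_0$ were constant, with a positive margin. We then widen the noise until $g_0$ is nearly constant.

*Step 1: preparation.* Let $(\alpha_1,\alpha_2)$ be the gap. Since $\alpha_1+\alpha_2\in\operatorname{supp}(F_0*F_0)$, we have $f_0*f_0(2x_*)>0$ for some $x_*$ in the gap. Translate so that $x_*=0$. Then $\min\{f_0(x),f_0(-x)\}$ is positive on a set of positive measure. So there is an even, bounded, compactly supported density $\sigma\le Cf_0$.

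The function $\sigma*\sigma$ is continuous and positive at $0$. Choose $\eta>0$ such that $[-2\eta,2\eta]$ lies in the gap and $\sigma*\sigma>0$ on this interval. Let $\tau$ be the uniform density on $[-\eta,\eta]$, and let $U$ be the convolution square of $(\eta-|x|)_+^2/(4\eta)$. Then $U$ vanishes on $\operatorname{supp}F_0$, and
$$
D^4U=(\delta-\tau)^{*2}.
$$

The entire functions $1-\hat\sigma$ and $1-\hat\tau$ have a double zero at $0$, are positive elsewhere on $\mathbb R$, and tend to $1$ at infinity in horizontal strips. Fix $\theta>0$ such that they have no other zeros in $|\operatorname{Im}\xi|\le2\theta$. Write $e_\theta(x)=e^{-\theta|x|}$, and say that a function has *tail $c$* if it equals $ce_\theta+O(e_{2\theta})$ on $\mathbb R$. Note that $e_\theta*e_{2\theta}=O(e_\theta)$.

*Step 2: constant $g_0$.* Let $\psi$ be the fourth derivative of a smooth even function that equals $\theta^{-4}e_\theta$ for $|x|\ge\eta$. Then $\psi=e_\theta$ for $|x|\ge\eta$. Its transform vanishes to order at least four at $0$, has simple poles at $\pm i\theta$ and no others, and decreases rapidly in strips. For small $t>0$, define $\chi$ and $\gamma$ by
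$$
\hat\chi=\frac{\hat\psi}{1-\hat\sigma},\qquad \hat\gamma=\frac{1-\hat\sigma+t\hat\chi}{1-\hat\tau}.
$$
Shifting the inversion contour shows that $\chi$ has tail $c_1=1/(1-\hat\sigma(i\theta))<0$. Next,
$$
\frac{1-\hat\sigma}{1-\hat\tau}=1+\hat\tau-\hat\sigma+\frac{\hat\tau(\hat\tau-\hat\sigma)}{1-\hat\tau},
$$
and the last term is holomorphic in the strip and integrable on horizontal lines. The same contour shift gives $\gamma=\delta+\gamma_1$, where $\gamma_1$ has tail $c_2=tc_1/(1-\hat\tau(i\theta))>0$. Consequently $\gamma*D^4U=\delta+z$, where $z$ has tail $c_3=c_2(1-\hat\tau(i\theta))^2>0$. By construction,
$$
\gamma*\gamma*D^4U=\delta-2\sigma+\nu,\qquad \nu=\sigma*\sigma+2t\psi+t^2\chi*\chi. \tag{4}
$$

We have $\chi*\chi\ge-Ce_\theta$. For small $t$, the continuous function $\nu$ is therefore positive everywhere: use $\sigma*\sigma$ on $[-\eta,\eta]$ and $2t\psi$ outside it. For small $t$ we also have $\hat\gamma\asymp1$ and $\hat\gamma>0$ on $\mathbb R$, because $\hat\psi/(1-\hat\sigma)^2$ is bounded. Fix such a $t$.

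In a narrower strip $\hat\gamma$ has no zeros, and $1/\hat\gamma=1-\hat\gamma_1+\hat\gamma_1^2/\hat\gamma$. Hence $\gamma$ has a convolution inverse $\beta=\delta+\beta_1$, with $\beta_1=O(e_{\theta'})$ for some $\theta'>0$.

*Step 3: the noise.* From here on, constants do not depend on $\lambda$. Put $h=p_\lambda*\beta/\beta(\mathbb R)$. By Lemma 3, $h=(1+O(\lambda))p_\lambda$. For small $\lambda$, $h$ is even and admissible, and $\hat h$ is as stated.

Let $G=g_0/g_0(0)$. We have $g_0(0)\sim\lambda/2$, $|h'|\le C\lambda h$, and
$$
g_0''=\lambda^2\big(g_0-\beta*f_0/\beta(\mathbb R)\big).
$$
Since $|\beta_1|\le Cp_\lambda/\lambda$, it follows that
$$
0<G\le2,\qquad|G'|\le C\lambda G,\qquad|G''|\le C\lambda(G+f_0). \tag{5}
$$
In particular, $G\to1$ locally uniformly as $\lambda\to0$. Define
$$
v=(D^2-\lambda^2)(\gamma*U),\qquad q=(D^2-\lambda^2)(Gv),\qquad\mu=\gamma*q.
$$
Since $(D^2-\lambda^2)p_\lambda=-\lambda^2\delta$, the function $h*\mu$ is a multiple of $g_0v$, and $h*v$ is a multiple of $U$. Also $v$ and $v'$ are $O(e_\theta)$. By Lemma 2, it remains to show that $\mu\ge\delta-CF_0$.

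*Step 4: positivity.* By Leibniz's rule and (5),
$$
q=\delta+Gz_\lambda+R_\lambda,\qquad z_\lambda=z+O(\lambda e_\theta),\qquad|R_\lambda|\le C\lambda f_0e_\theta.
$$
Thus $\mu=\delta+R_\lambda+\nu_\lambda$, where
$$
\nu_\lambda=\gamma_1+Gz_\lambda+\gamma_1*(Gz_\lambda)+\gamma_1*R_\lambda.
$$
The last term is $O(\lambda e_\theta)$, because $e_\theta(x-y)e_\theta(y)\le e_\theta(x)$. Moreover $Gz_\lambda\to z$ uniformly. By (4), $\nu_\lambda\to\nu-2\sigma$ in $L^\infty$.

For $y$ between $0$ and $x$ we have $e_\theta(x-y)e_\theta(y)=e_\theta(x)$. The tails of $\gamma_1$ and $z$ therefore give, for small $\lambda$,
$$
\nu_\lambda(x)\ge\frac{c_2c_3}2\,\big(e_\theta*(Ge_\theta)\big)(x)-Ce_\theta(x)
\ge e_\theta(x)\Big\{\frac{c_2c_3}2\Big|\int_0^xG\,dy\Big|-C\Big\}.
$$
Hence there is $x_1$ such that $\nu_\lambda\ge0$ on $|x|\ge x_1$ for all small $\lambda$. On $[-x_1,x_1]$ the function $\nu$ has a positive minimum, so $\nu_\lambda\ge-2\sigma$ there for small $\lambda$. This proves $\mu\ge\delta-CF_0$. $\Box$

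**Proof (Theorem 3).** Put $m=k+1$. Let $w$ be $(y+1)_+^{3m-1}/(3m-1)!$ multiplied by a smooth cutoff that equals $1$ near $-1$ and vanishes on $[-1/2,\infty)$. Its derivatives of order less than $3m$ are bounded, and $D^{3m}w$ is $\delta_{-1}$ plus a bounded function.

*Step 1: a one-sided inverse.* Put $Q_1=\delta_1*D^{3m}w$ and $Q_2=\delta+\mathbf 1_{[0,2]}$. Both have the form $\delta+f$, with $f$ bounded and supported in $[0,\infty)$. The series
$$
\log(\delta+f)=\sum_{j\ge1}(-1)^{j-1}f^{*j}/j
$$
converges uniformly on $[0,2]$, since $|f^{*j}(x)|\le\|f\|_\infty^jx^{j-1}/(j-1)!$. Let $\ell=(\log Q_2-\log Q_1)\mathbf 1_{[0,2]}$. The convolution exponential $\exp\ell$ is $\delta$ plus a bounded function, and $(\exp\ell)*Q_1=Q_2$ on $[0,2]$.

In the Banach algebra of measures on $[0,\infty)$ with norm $\int e^x\,d|\cdot|$, the element $\exp\ell$ is invertible. So is its restriction $\gamma$ to $[0,R]$, for large $R\ge2$. Let $\beta$ be the multiple of $\gamma^{-1}$ with total mass one. We have
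$$
\gamma*D^{3m}w=\delta_{-1}+dy\quad\text{on }[-1,1]. \tag{6}
$$
The number $R$ does not depend on $F_0$. Rescaling signal and noise together, we may assume that $f_0\ge c>0$ on $[1,R]$.

*Step 2: the hidden alternative.* Let $b$ be the density of $\sum_{j\le m}V_j/j$, and let $p(y)=\int b(y+t)b(t)\,dt$. Then $p\in C^{2k}$, $|p'|\le p$, and
$$
p(y)=\sum_{j=1}^mc_je^{-j|y|}\quad\text{with all }c_j\ne0.
$$
Now put $p_\lambda(y)=\lambda p(\lambda y)$ and $h=p_\lambda*\beta$. By Lemma 3, $h$ is admissible for small $\lambda$. Since $\beta$ is invertible, $\hat h$ has no zeros.

On $(-\infty,0]$, $h$ is a linear combination of the functions $e^{j\lambda y}$ with $1\le j\le m$, and
$$
g_0(y)=\lambda\sum_{j=1}^mc_j\tilde\beta(j\lambda)\tilde F_0(j\lambda)e^{j\lambda y}.
$$
As $\sum c_j=p(0)>0$, the function $G=g_0/g_0(-1)$ tends to $1$ in $C^{2m}[-2,0]$ when $\lambda\to0$. Define
$$
v=\prod_{j=1}^m(D+j\lambda)\,w,\qquad q=\prod_{j=1}^m(D^2-j^2\lambda^2)(Gv),\qquad\mu=\gamma*q.
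$$
The operator defining $q$ sends $p_\lambda$ to a multiple of $\delta$, so $h*\mu$ is a multiple of $g_0v$. For $x\ge0$, the operator $\prod_j(-D+j\lambda)$ annihilates $h(\cdot-x)$ on $(-\infty,0)$. Integration by parts gives $\int h(y-x)v(y)\,dy=0$.

By Leibniz's rule and $G(-1)=1$, the difference $q-D^{3m}w$ is a function on $[-1,0]$ that tends to zero uniformly. By (6), $\mu=\delta_{-1}+(1+o(1))\,dy$ on $[-1,1]$. On $[1,R]$ it has a bounded density, and elsewhere it vanishes. So $\mu\ge-CF_0$ for small $\lambda$, and Lemma 2 applies.

*Step 3: total positivity.* Fix $j\le k$. Since $p(x-y)=\int b(x-t)b(y-t)\,dt$ and $b\in C^{k-1}$, the integral Cauchy–Binet formula gives
$$
W_j(p)(x-y)=\int_{t_0<\dots<t_{j-1}}\det\big(b^{(a)}(x-t_i)\big)_{a,i}\,\det\big(b^{(a)}(y-t_i)\big)_{a,i}\,dt.
$$
Both determinants are nonnegative, being confluent limits of minors of the $PF_\infty$ density $b$. Where $t_{j-1}<\min(x,y)$ they are analytic. Neither vanishes identically there, because on $(0,\infty)$ the function $b$ is a combination of $m\ge j$ distinct exponentials with nonzero coefficients. Hence $W_j(p)>0$ everywhere.

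For $s\in\mathbb R^j$, put $|s|=\max_a|s_a|$ and
$$
\Psi(y;s)=\det\big(p^{(a+i)}(y-s_a)\big)_{a,i=0}^{j-1}.
$$
On each of the regions $y>|s|$ and $y<-|s|$, the Cauchy–Binet formula expands $\Psi$ in the functions $\exp(-|y|\sum_{i\in J}i)$, where $J\subseteq\{1,\dots,m\}$ has $j$ elements. The coefficients are exponential polynomials in $s$. At $s=0$, the coefficient for $J=\{1,\dots,j\}$ is $c_1\cdots c_j$ times a squared Vandermonde determinant, so it is nonzero. For $|y|\le|s|$ we use the fact that the entries are bounded and Lipschitz. Together these facts give, for all $y$ and $s$,
$$
|\Psi(y;0)|\ge ce^{-j(j+1)|y|/2},\qquad|\Psi(y;s)-\Psi(y;0)|\le C|s|e^{C|s|}e^{-j(j+1)|y|/2}.
$$

The rescaled noise is $h_*(y)=h(y/\lambda)/\lambda=\int p(y-\lambda t)\,d\beta(t)$. By linearity in the rows,
$$
\det\big(h_*^{(a+i)}(y)\big)=\int\Psi(y;\lambda t)\,d\beta^{\otimes j}(t).
$$
Since $|\beta|$ has an exponential moment, $W_j(h_*)=(1+O(\lambda))W_j(p)$ uniformly on $\mathbb R$. For small $\lambda$, the Wronskian criterion shows that $h_*$, and hence $h$, is $PF_k$. $\Box$

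**Proof (Theorem 4).** Sufficiency follows from Propositions 1–4. For necessity, Proposition 1 shows that one hidden alternative is enough. A support other than $\mathbb R$ either has a bounded gap or lies in a half-line, which we may take to be $[0,\infty)$ after a translation and a reflection. Theorems 1 and 2 therefore give part 1. Theorem 1 gives part 2, and Theorem 3 gives part 3. $\Box$
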